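# Global classification of states in the singular limit of an auditory streaming circuit with long inhibitory delay, and their generic persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrario and Rankin modelled auditory streaming with two periodically forced populations that excite each other rapidly and inhibit each other after a delay. In the singular limit they classified the states locked 1:1 to the stimulus, and they later constructed families with longer periods. We determine the whole long-time dynamics of this limit when the delay is longer than a tone and shorter than the gap between tones. We keep their parameter constraints and exclude input levels exactly at threshold.

Every response pattern is eventually periodic. Outside a null set of parameters at most three periodic states coexist up to symmetry, and this bound is attained. Period-adding patterns occur with every rational rotation number in $(0,1)$.

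For almost all parameters in this regime, the periodic states continue to stable solutions of the delay equations when the fast time constant $\tau$ is small. These solutions attract all resting initial data outside a set whose measure tends to zero locally as $\tau\to0$. The exceptional set cannot be removed: for an open set of parameters, uncountably many non-periodic response patterns occur at every small $\tau$.

## 1 Introduction

A sequence of alternating tones ABAB… can be heard as one rhythm or as two [1]. A circuit model explains this by assigning a percept to each of its stable responses. The explanation is complete only when one knows which responses are possible and whether the circuit settles into them.

### 1.1 Existing results

Ferrario and Rankin [2] introduced the circuit studied here. Write $TD$ for the tone duration, $TR$ for the time between tone onsets and $D$ for the inhibitory delay. For $TD<D$ and $TD+D<TR$, their main result lists the $2TR$-periodic states of the singular limit with their existence conditions [2, Theorems 9 and 11 and Supplementary Material]. They also determine which states of one subclass, the SHORT MAIN states, can coexist [2, Theorem 10].

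The closest later work is their paper [3]. It constructs cycle skipping and swapping states of longer period, which accumulate in period-incrementing cascades.

To our knowledge, three questions have remained open. What are all the long-time behaviours of the singular system? How many can coexist? Do they give stable solutions of the delay equations? We answer the first two in the regime above, and the third for almost all parameters in it.

### 1.2 Theoretical framework

We take the model, its singular rules and the terms SHORT and LONG from [2]. Reducing a forced neuron to a one-dimensional map is classical [4]. Period adding is known for integrate-and-fire models with square-wave input [5], and its link with rotations is reviewed in [6]. The map found here has only slopes 0 and 1, and a gap between its two translation branches excludes quasi-periodic motion. For $\tau>0$ we use relaxed solutions as in [7] and the interval covering argument of [8].

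### 1.3 Outline

Section 2 states the model and assumptions, and Section 3 gives an example with three coexisting states. Section 4 reduces the singular system to a map. Section 5 classifies its dynamics (Theorem 4), lists the SHORT states of all periods (Theorem 5) and constructs period-adding LONG states (Theorem 6). Section 6 proves generic persistence and attraction for small $\tau>0$ (Theorem 9) and constructs non-periodic solutions (Theorem 10). One technical lemma is proved in the Supplementary Material.

## 2 The mathematical model

We rescale time so that $TR=1$, and write $w$ for the tone duration and $\sigma$ for the inhibitory decay time ($\tau_i$ in [2]). The model is

$$
\begin{aligned}
\tau\dot u_A&=-u_A+H\big(au_B-bs_B(t-D)+i_A(t)\big),&\quad \dot s_A&=H(u_A)(1-s_A)/\tau-s_A/\sigma,\\
\tau\dot u_B&=-u_B+H\big(au_A-bs_A(t-D)+i_B(t)\big),&\quad \dot s_B&=H(u_B)(1-s_B)/\tau-s_B/\sigma,
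\end{aligned}\tag{1}
$$

where $H(x)=1$ for $x\ge\theta$ and $H(x)=0$ otherwise.

Tone $n$ occupies $[n,n+w]$. During it the *preferred* unit (A for even $n$, B for odd $n$) receives input $c$, and the *lateral* unit receives $d$. Both inputs vanish between tones. We call $a,c,d,a+c,a+d$ the *levels*. Throughout the paper $b,\sigma>0$ and $0<\theta<1$, and we assume

$$
0<w<D<1-w,\qquad a\ge0,\qquad 0\le d\le c,\qquad a-b<\theta<c,\qquad\text{no level equals }\theta. \tag{U}
$$

Apart from the excluded equalities, these are the assumptions of the classification in [2].

### 2.1 Recovery times

The *recovery time* of a level $\ell$ is

$$
\rho_\ell=\begin{cases}0,&\ell\ge\theta+b,\\ D+\sigma\log\dfrac{b}{\ell-\theta},&\theta<\ell<\theta+b,\\ \infty,&\ell<\theta.\end{cases}
$$

It is the time after a unit turns OFF at which an excitatory drive $\ell$ becomes able to activate the other unit. It is non-increasing in $\ell$, and

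$$
\rho_{a+c}\le\rho_c\le\rho_d,\qquad \rho_{a+c}\le\rho_{a+d}\le\min\{\rho_a,\rho_d\},\qquad \rho_c<\infty,\qquad \rho_a>D. \tag{2}
$$

We also set

$$
m=1-D+w,\qquad K=\max\{1,\lceil\rho_c\rceil\},\qquad \lambda=\rho_c+D-K,\qquad \mu=2-D-\rho_d .
$$

If $\rho=\infty$, we regard $x<\rho$ as true and $x\ge\rho$ as false, even for $x=\infty$.

## 3 A motivating example

Take $w=0.2$, $D=0.4$, $\sigma=1/\log2$, $\theta=0.5$, $a=3.1$, $b=2^{3.6}$, $c=4.8$ and $d=2.3$. Then $\rho_\ell=\log_2(16/(\ell-\theta))$, so

$$
\rho_{a+c}\approx1.11,\qquad\rho_{a+d}\approx1.71,\qquad\rho_c\approx1.90,\qquad\rho_a\approx2.62,\qquad\rho_d\approx3.15 .
$$

Three rhythms coexist, as Table 1 below confirms.

1. Suppose both units stop at the end of a tone. They miss the next tone because $1<\rho_c$. They both respond to the following one and stop at its end, because $\max\{\rho_c,\rho_{a+d}\}<2<\rho_a$.
2. Suppose both units stop a time $D$ after a tone onset. They miss two tones because $1.8<\rho_c$. They respond at the onset of the third and outlast it, because $2.8>\max\{\rho_a,\rho_c+w\}$.
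3. Suppose one unit has long been silent and the other has just responded. The active unit responds to every tone because $\rho_d<\infty$. It keeps its partner silent because $1<\rho_{a+c}$.

All these inequalities are strict, so they hold on an open set of parameters.

## 4 Dynamics from one tone to the next

In the limit $\tau\to0$ each unit is ON or OFF. We take the following rules, derived in [2, Sections 4–6], as the definition of the *singular system*. Section 6 justifies them directly from (1).

- The synaptic variable of a unit equals 1 while the unit is ON, and obeys $\dot s=-s/\sigma$ otherwise.
- Both units are OFF just before a tone. A unit turns ON when its total input first reaches $\theta$ during the tone, and stays ON until the tone ends.
- At the end of the tone both units turn OFF, unless both are ON and $a-bs(t-D)\ge\theta$ for both synaptic variables. In that case both turn OFF a time $D$ after the earlier onset.

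Measure time from the onset of the current tone. The *age* of a unit is the time from its last activity before this tone to the end of this tone. Let $p$ and $q$ be the ages of the preferred and lateral units, so that $z=(p,q)\in[1-D,\infty]^2$. The synaptic history of the preferred unit is

$$
s(t)=\min\{1,e^{-(t+p-w)/\sigma}\},\qquad -D\le t\le0, \tag{3}
$$

and that of the lateral unit has $q$ in place of $p$. Define

$$
t_c=w+\rho_c-q,\qquad t_{a+c}=w+\rho_{a+c}-q,\qquad t_d=w+\rho_d-p,\qquad t_{a+d}=w+\rho_{a+d}-p, \tag{4}
$$

with $t_\ell=+\infty$ if $\rho_\ell=\infty$. Put $\varphi=\max\{0,\min\{t_c,t_d\}\}$.

**Lemma 1 (tone map).** *The response to a tone, and the ages $F(p,q)$ at the next tone, are given by Table 1.*

| Letter | Response | Condition | $F(p,q)$ |
|---|---|---|---|
| $\mathsf O$ | none | $q<\rho_c,\ p<\rho_d$ | $(q+1,p+1)$ |
| $\mathsf P$ | preferred unit only | $q\ge\rho_c,\ p<\rho_{a+d}$ | $(q+1,1)$ |
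| $\mathsf Q$ | lateral unit only | $p\ge\rho_d,\ q<\rho_{a+c}$ | $(1,p+1)$ |
| $\mathsf J$ | both, ending at $w$ | not $\mathsf O,\mathsf P,\mathsf Q$, and $\min\{p,q\}<\rho_a$ | $(1,1)$ |
| $\mathsf L$ | both, ending at $\varphi+D$ | not $\mathsf O,\mathsf P,\mathsf Q$, and $\min\{p,q\}\ge\rho_a$ | $(m-\varphi,m-\varphi)$ |

*Table 1. The tone map.*

*Proof.* Since $w<D$, the inhibition felt during the tone is given by (3). The preferred unit can start alone at a time $t\in[0,w]$ exactly when $t\ge t_c$. With its partner ON, it can start exactly when $t\ge t_{a+c}$. The corresponding times for the lateral unit are $t_d$ and $t_{a+d}$. This includes the case $\rho_\ell=0$, because ages exceed $w$.

This gives the first three conditions and shows that the first onset is at $\varphi$. The condition for outlasting the tone is $\min\{p,q\}\ge\rho_a$.

At the next tone a silent unit is older by 1. A unit that stopped at $w$ has age 1, and one that stopped at $\varphi+D$ has age $m-\varphi$. Finally, the two units exchange roles. ∎

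The *word* of an orbit is its sequence of letters. We call $\mathsf J$ and $\mathsf L$ *joint* responses. A state is LONG if its word contains $\mathsf L$, and SHORT otherwise.

**Remark 4.1 (symmetry).** Shifting time by one tone and exchanging A with B is a symmetry of (1). Cycles of $F$ represent periodic states up to this symmetry and its powers. A cycle of length $N$ gives a state that repeats, together with the stimulus, after $N$ tones if $N$ is even and after $2N$ tones if $N$ is odd.

## 5 Periodic states of arbitrary period

### 5.1 States without joint responses

**Lemma 2.** *An orbit without joint responses converges to one of the following cycles and eventually has its word. Each cycle exists exactly under the stated condition, and no two coexist.*

- *$AP$: the fixed point $(2,1)$, with word $\mathsf P$, if $\rho_c\le1$ and $\rho_{a+d}>2$. It is reached in finitely many steps.*
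- *$S$: the cycle $(\infty,1),(2,\infty)$, with word $\mathsf{OP}$, if $\rho_c>1$, $\rho_{a+d}>2$ and $\rho_d=\infty$.*
- *$I$: the cycle $(\infty,1),(1,\infty)$, with word $\mathsf{QP}$, if $\rho_{a+c}>1$ and $\rho_d<\infty$.*

*Proof.* On such an orbit the letter is $\mathsf P$ whenever $q\ge\rho_c$. This inequality holds after any $\mathsf Q$, and after sufficiently many consecutive letters $\mathsf O$. Hence $\mathsf P$ occurs, and it leads to a state $(p,1)$ with $p\ge\rho_c$.

If $\rho_c\le1$, all later letters are $\mathsf P$. The orbit reaches $(2,1)$, and this forces $\rho_{a+d}>2$.

If $\rho_c>1$, the next two letters are $\mathsf{OP}$ when $p<\rho_d$ and $\mathsf{QP}$ when $p\ge\rho_d$. Both pairs lead to $(p+2,1)$. The first requires $\rho_{a+d}>2$ and the second requires $\rho_{a+c}>1$. The orbit therefore tends to $S$ if $\rho_d=\infty$, and to $I$ otherwise.

Sufficiency and mutual exclusion of the conditions follow from Table 1 and (2). ∎

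### 5.2 The return map

After a joint response the state is $(x,x)$ with $x\in[1-D,m]\cup\{1\}$. Let $(G(x),G(x))$ be the state after the next joint response, if there is one. The letters up to and including that response form a *block*.

Let $k\ge0$ be the least integer with $y:=x+k\ge\rho_c$. Since $0<x\le1$, we have $k\in\{K-1,K\}$.

**Lemma 3 (return map).** *The block and the value $G(x)$ are given by Table 2. If no row applies, there is no further joint response.*

| Row | Condition | Block | $G(x)$ |
|---|---|---|---|
| 1 | $y\ge\rho_a,\ k=K-1$ | $\mathsf O^{K-1}\mathsf L$ | $\min\{m,x-\lambda\}$ |
| 2 | $y\ge\rho_a,\ k=K$ | $\mathsf O^{K}\mathsf L$ | $m$ |
| 3 | $\rho_{a+d}\le y<\rho_a$ | $\mathsf O^k\mathsf J$ | $1$ |
| 4 | $K=1,\ \rho_a\le1$ | $\mathsf{PL}$ | $\min\{m,\max\{1-\lambda,x+\mu\}\}$ |
| 5 | $K=1,\ \rho_a>1,\ \rho_{a+d}\le\max\{y+1,2\}$ | $\mathsf O^k\mathsf{PJ}$ if $y+1\ge\rho_{a+d}$, else $\mathsf O^k\mathsf{PPJ}$ | $1$ |
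| 6 | $K\ge2,\ \rho_{a+d}\le2,\ y+1<\rho_d$ | $\mathsf O^k\mathsf{POL}$ if $\rho_a\le2$, else $\mathsf O^k\mathsf{POJ}$ | $m$, respectively $1$ |
| 7 | $K\ge2$, row 6 fails, $\rho_d<\infty,\ \rho_{a+c}\le1$ | $\mathsf O^k\mathsf P(\mathsf{OP})^j\mathsf J$ | $1$ |

*Table 2. Rows 4–7 also require $y<\rho_{a+d}$. In row 7, $j\ge0$ is the least integer with $y+1+2j\ge\rho_d$.*

*Proof.* Since $\rho_c\le\rho_d$, the first $k$ letters are $\mathsf O$, and they lead to $(y,y)$.

If $y\ge\rho_{a+d}$, the next response is joint and $m-\varphi=\min\{m,1-D+y-\rho_c\}$. This gives rows 1–3. For row 2 we use $y-\rho_c\ge x>w$.

If $y<\rho_{a+d}$, the next letter is $\mathsf P$ and the state becomes $(y+1,1)$. There are two cases.

*Case $K=1$.* The next response is joint if $y+1\ge\rho_{a+d}$. Otherwise it is $\mathsf P$ and leads to $(2,1)$. That state gives a joint response if $\rho_{a+d}\le2$ and is fixed otherwise.

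These joint responses are $\mathsf L$ exactly when $\rho_a\le1$. In that case $y<\rho_{a+d}\le1$, so $k=0$ and the block is $\mathsf{PL}$. Evaluating $m-\varphi$ at $(x+1,1)$ gives row 4. The other joint responses give row 5.

*Case $K\ge2$.* A state $(p,1)$ with $\rho_c\le p<\rho_d$ gives $\mathsf O$ and leads to $(2,p+1)$. If $\rho_{a+d}\le2$, a joint response with $\varphi=0$ follows, which is row 6. If $\rho_{a+d}>2$, the letter $\mathsf P$ follows and leads to $(p+2,1)$.

So, outside row 6, the pair $\mathsf{OP}$ repeats as long as $p<\rho_d$. Once $p\ge\rho_d$, the letter is $\mathsf J$ if $\rho_{a+c}\le1$, because $\rho_a>y>1$. If $\rho_{a+c}>1$, the pair $\mathsf{QP}$ repeats forever. ∎

**Definition 5.1.** A step of $G$ is a *translation* if it comes from row 1 with $x-\lambda<m$, or from row 4 with $1-\lambda<x+\mu<m$. Any other step is a *reset*. A cycle of $F$ is *neutral* if it contains joint responses and all its steps under $G$ are translations.

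By Table 2, a reset lands on $1$, on $m$, or, in row 4 only, on $1-\lambda<m$.

### 5.3 Classification and multistability

**Theorem 4 (global classification).** *Assume* (U).

1. *Every orbit of $F$ either lands on a cycle after finitely many tones, or converges to $S$ or $I$. Its word is eventually periodic.*
2. *Every non-neutral cycle is one of $AP$, $S$, $I$, or is reached from $(1,1)$ or from $(m,m)$. There are at most three non-neutral cycles, and there are exactly three on a non-empty open set of parameters.*
3. *A neutral cycle can exist only if $\lambda=0$, or if $\rho_d<\infty$ and $i\lambda=j\mu$ for some integers $i\ge0$, $j\ge1$.*

*Proof.* (1) Lemma 2 covers orbits with finitely many joint responses. Consider an infinite orbit of $G$. If it has infinitely many resets, some reset value recurs, so the orbit is eventually periodic.

Otherwise we may discard an initial segment and assume that all steps are translations. If only one of the two translations occurs infinitely often, boundedness forces its shift to be zero. The orbit is then eventually constant.

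Suppose both translations occur infinitely often. Then $K=1$, $D<\rho_a\le1$ and $\rho_d<\infty$. In particular $d>0$, so $\rho_{a+d}<\rho_a$. The step $x\mapsto x-\lambda$ is taken only at $x\ge\rho_a$, and the step $x\mapsto x+\mu$ only at $x<\rho_{a+d}$. The orbit avoids the gap $[\rho_{a+d},\rho_a)$ and crosses it in both directions, so $\lambda,\mu>0$.

After its first downward crossing, the orbit lies in $[\rho_a-\lambda,\rho_a+\mu)$ and follows the map

$$
R(x)=\begin{cases}x+\mu,&x<\rho_a,\\ x-\lambda,&x\ge\rho_a.\end{cases} \tag{5}
$$

On this interval $R$ is the rotation by $-\lambda$ modulo $\lambda+\mu$. If $\lambda/\mu$ were irrational, the orbit would be dense and would enter the gap. Hence $\lambda/\mu$ is rational and the orbit is periodic.

(2) A non-neutral cycle with joint responses contains a reset value. If this value is $1-\lambda<m$ and comes from row 4, then $K=1$ and $\rho_a\le1$, so row 1 gives $G(1)=1-\lambda$. Thus every such cycle is reached from $1$ or from $m$, and there are at most two of them. Lemma 2 adds at most one more.

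The example of Section 3 has the three non-neutral cycles $\mathsf{OJ}$, $\mathsf{OOL}$ and $\mathsf{QP}$.

(3) The shifts around a neutral cycle sum to zero. ∎

### 5.4 SHORT states

**Theorem 5.** *Assume* (U). *The SHORT periodic states, of all periods, are $AP$, $S$, $I$ and those in Table 3. Each exists exactly under its stated conditions. Two of them can coexist only if one is $\mathsf O^{K-1}\mathsf J$ and the other is $S$ or $I$.*

| Word | Existence conditions |
|---|---|
| $\mathsf O^{K-1}\mathsf J$ | $\rho_{a+d}\le K<\rho_a$ |
| $\mathsf{PJ}$ | $K=1,\ \ 1<\rho_{a+d}\le2$ |
| $\mathsf O^{K-1}\mathsf P(\mathsf{OP})^j\mathsf J$ | $2\le K<\rho_{a+d},\ \ \rho_{a+c}\le1,\ \ \rho_d<\infty$, with $j\ge0$ least such that $K+1+2j\ge\rho_d$ |

*Table 3. SHORT periodic states with joint responses.*

*Proof.* A SHORT cycle with joint responses exists exactly when $G(1)=1$, and it is then unique. For $x=1$ we have $k=K-1$ and $y=K$. Row 6 of Table 2 would require $2\le K<\rho_{a+d}\le2$, which is impossible. Rows 3, 5 and 7 give Table 3.

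By (2), the conditions for $AP$ contradict all three rows of Table 3. Those for $S$ and $I$ contradict the last two. ∎

**Remark 5.1 (earlier states).** Words of length at most two give the $2TR$-periodic SHORT states of [2]. For instance, the conditions $C_3^+\ge\theta$ and $C_2^+<\theta$ of [2] read $\rho_c\le1$ and $\rho_{a+d}>2$. The finer division into MAIN and CONNECT states is read from (4). The longer words describe cycle skipping and swapping, the behaviours discovered in [3]. The contribution of Theorem 5 is that the list is exhaustive.

### 5.5 LONG states

The LONG periodic states are the cycles of $G$ other than the fixed point $1$. If row 4 is not used, there are only two reset values. The word of a non-neutral cycle is then $U^iX$ or $U^iXU^jY$, where $U=\mathsf O^{K-1}\mathsf L$ and $X,Y$ are blocks. Row 4 allows much richer words.

**Theorem 6 (period adding).** *Let $0<h<n$ be coprime integers. There is a non-empty open set of parameters satisfying* (U) *for which every orbit of $F$ lands on the same cycle. This cycle has $n$ blocks. The $i$-th block is $\mathsf{PL}$ if $\lfloor ih/n\rfloor>\lfloor(i-1)h/n\rfloor$, and $\mathsf L$ otherwise.*

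Both units respond to a fraction $n/(n+h)$ of the tones. Every rational number in $(1/2,1)$ therefore occurs as this fraction.

*Proof. Parameters.* Put $\eta=1/(8n)$, $\omega=\eta/(8n)$, $w=1/4$ and $D=w+\eta/8$, so that $m=1-\eta/8$. Prescribe

$$
\lambda=h\eta,\qquad \mu=(n-h)\eta+\omega,\qquad \rho_c=1-D+\lambda,\qquad\rho_d=2-D-\mu,\qquad \rho_a=m-(n-h)\eta+\eta/2 .
$$

Since $(n+h-1)\eta<w$, we have

$$
D<\rho_c<m-(n-1)\eta<\rho_a-\eta/4<\rho_a<1<\rho_d .
$$

To realise these values, take $\theta=1/2$ and $\sigma<\eta/(4\log3)$. Set $\ell=\theta+be^{-(\rho_\ell-D)/\sigma}$ for $\ell=a,c,d$, with $b$ so large that $a-\theta\ge\theta$. Then (U) holds and $K=1$. Moreover $a+d-\theta\le3(a-\theta)$, so

$$
\rho_a-\eta/4<\rho_{a+d}<\rho_a .
$$

*The cycle.* Consider $x=m-r\eta+\epsilon$, with $r\in\{0,\dots,n-1\}$ and $0\le\epsilon<\eta/4$.

- If $r<n-h$, then $x>\rho_a$. The block is $\mathsf L$, and $r$ becomes $r+h$.
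- If $r\ge n-h$, then $\rho_c<x<\rho_{a+d}$. The block is $\mathsf{PL}$, and $x+\mu>m-(h-1)\eta>1-\lambda$. If $r>n-h$, then $r$ becomes $r+h-n$ and $\epsilon$ increases by $\omega$. If $r=n-h$, then $x+\mu>m$ and $G(x)=m$.

So $r$ advances by $h$ modulo $n$. Before $r$ returns to $0$, the offset $\epsilon$ grows by less than $h\omega<\eta/8$. Hence $m$ lies on a cycle with the stated word. The point $G(1)=m-h\eta+\eta/8$ also reaches $m$.

*Uniqueness.* The cycles of Lemma 2 are absent, because $\rho_c<1$ and $\rho_{a+d}<1$. A neutral cycle would use both translations, so it would be an orbit of (5) lying below $m$. But $R^n$ is the rotation by $h(\lambda+\mu)-n\lambda=h\omega\in(0,\eta/8)$. Every orbit of $R$ therefore meets $(m,\rho_a+\mu)$, which has length greater than $\eta/2$. Theorem 4 now gives the claim.

The argument rests on finitely many strict inequalities, so it applies to nearby parameters as well. ∎

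## 6 Dynamics for $\tau>0$

A *solution* of (1) is an absolutely continuous function that satisfies the equations almost everywhere. We allow each Heaviside term to take any value in $[0,1]$ when its argument equals $\theta$. Such solutions exist for all continuous data, by the method of steps and the existence theorem for differential inclusions with bounded, compact convex, upper semicontinuous right-hand side [7].

The solutions constructed below are unique in this class, and their Heaviside arguments equal $\theta$ only at isolated times. They therefore also solve (1) with $H(\theta)=1$.

We use the following *continuity principle*. Fix $\tau$, and suppose a datum has a unique solution on a bounded interval. Then solutions from converging data converge uniformly to it. Indeed, they are equi-Lipschitz, and taking weak-$*$ limits of the Heaviside terms shows that every uniform limit is a solution.

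### 6.1 Generic parameters

We call a parameter set *generic* if

$$
\text{no level equals }\theta+b,\ \text{ and }1,\ w,\ D\text{ and those of the five }\rho_\ell\text{ that lie in }(0,\infty)\text{ are linearly independent over }\mathbb Q. \tag{G}
$$

A state $(p,q)$ is *regular* if three conditions hold: no time in (4) equals $0$ or $w$, those in $(0,w)$ are distinct, and $p,q\ne\rho_a$ when $\rho_a<\infty$.

**Lemma 7.** *Almost every parameter set satisfying* (U) *satisfies* (G). *Under* (U) *and* (G) *there are no neutral cycles, all states of all cycles are regular, and almost every $(p_0,q_0)\in[1-D,\infty)^2$ has an orbit of regular states.*

*Proof.* The hyperplanes $\ell=\theta$ and $\ell=\theta+b$ cut parameter space into finitely many convex cells. On each open cell, a non-trivial integer combination of the numbers in (G) is analytic. It cannot vanish identically. Otherwise some non-trivial product $\prod_\ell(\ell-\theta)^{n_\ell}$ would be constant in $(a,c,d)$, contradicting unique factorisation. Its zero set is therefore null, which proves the first claim.

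The relations in Theorem 4(3) have a non-zero coefficient of $D$, so (G) excludes neutral cycles.

Choose $p_0,q_0$ that are rationally independent together with the numbers in (G). Consider the orbit of $(p_0,q_0)$, $(1,1)$ or $(m,m)$. By Table 1, each age is congruent modulo 1 to

$$
g-i(\rho_c+D)-j(\rho_d+D),\qquad g\in\{0,\,w-D,\,p_0,\,q_0\},\quad i,j\in\mathbb Z_{\ge0},
$$

where only recovery times in $(0,\infty)$ appear. Moreover, at each tone one of the following holds: the two ages are congruent, one of them is an integer, or they are congruent to $p_0$ and $q_0$ in some order.

A failure of regularity involves only recovery times in $(0,\infty)$, and has one of two forms.

- An age equals $\rho_\ell$ or $\rho_\ell+w$. Since $i,j\ge0$, the coefficient of $\rho_\ell$ cannot cancel.
- We have $\rho_\ell-\rho_{\ell'}\in\{0,\pm(p-q)\}$ for two different levels. This is impossible if the right side is an integer. Otherwise $p-q$ has a non-zero coefficient of $D$, $p_0$ or $q_0$, which is also impossible.

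The cycles of Lemma 2 have ages in $\{1,2,\infty\}$ and are regular for the same reasons. ∎

### 6.2 Persistence and attraction

A *datum* $\xi$ consists of the two values $u(0)$ and the two continuous histories $s|_{[-D,0]}$, with values in $[0,1]$. We use the supremum norm. The *resting datum* $\xi(z)$ has $u(0)=0$ and the histories (3).

A datum is *clean* if each history is $\sigma^{-1}$-Lipschitz and satisfies $\dot s=-s/\sigma$ wherever $s<1-\sqrt\tau$. Clean data form a closed set that contains all resting data.

Let $\Phi\xi$ be the datum one tone later, with the units exchanged. A unit *responds* if its activity exceeds $\theta$. In a joint response with $\varphi>0$, the *follower* is the partner of the unit that starts alone at time $\varphi$.

**Lemma 8 (one tone).** *Assume* (U), *that no level equals $\theta+b$, and that $z$ is regular. There are $\varepsilon,\tau_0,C>0$ such that the following holds for $\tau<\tau_0$ and all clean data $\xi,\xi'$ within $\varepsilon$ of $\xi(z)$.*

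1. *The solution from $\xi$ is unique on $[0,1]$, and $\Phi\xi$ is clean. The responding units are those in Table 1, and each exceeds $\theta$ on one interval. The endpoints of these intervals differ from the singular ON and OFF times by at most $C(\|\xi-\xi(z)\|+\tau)$. The same bound holds for $\|\Phi\xi-\xi(Fz)\|$.*
2. *Let $\Delta=\|\xi-\xi'\|$, and let $\Delta_i$ be the distance between the two histories of unit $i$. The $u$-components of $\Phi\xi$ and $\Phi\xi'$ differ by at most $C\tau\Delta$. The new histories of unit $i$ differ by at most*
$$
\begin{cases}e^{-(1-D)/\sigma}\Delta_i&\text{if unit }i\text{ is silent},\\ C(\Delta_f+\tau\Delta)&\text{if the letter is }\mathsf L,\ \varphi>0,\text{ and }f\text{ is the follower},\\ C\tau\Delta&\text{otherwise.}\end{cases}
$$
3. *For fixed $\tau$, every solution from a datum close enough to $\xi$, clean or not, has at time 1 a clean datum close to $\Phi\xi$.*

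The proof is in the Supplementary Material.

**Theorem 9 (persistence and attraction).** *Assume* (U) *and* (G), *so that $F$ has one, two or three cycles.*

1. *For all small $\tau>0$, each cycle gives a periodic solution of* (1) *that repeats as in Remark 4.1. The same units respond to the same tones, with threshold crossings within $O(\tau)$ of the singular ON and OFF times. This solution is asymptotically stable, and nearby solutions converge to it exponentially.*
2. *There is a relatively open set $\mathcal U\subset[1-D,\infty)^2$ of full measure with the following property. For each compact $\mathcal U_0\subset\mathcal U$ and all small enough $\tau$, every solution from $\xi(z)$ with $z\in\mathcal U_0$ converges exponentially to one of these solutions, up to symmetry.*

*Proof.* Fix a state $z_0$ on a cycle of length $N$. Let $\mathcal B$ be the complete metric space of clean data at distance at most $r$ from $\xi(z_0)$. By Lemmas 7 and 8, for small $r$ and $\tau$ the map $\Phi^{2N}$ is defined on $\mathcal B$. Each of its steps has a Lipschitz constant independent of $\tau$, and

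$$
\|\Phi^{2N}\xi(z_0)-\xi(z_0)\|=O(\tau).
$$

We claim that $\Phi^{2N}$ has Lipschitz constant at most $e^{-(1-D)/\sigma}<1$ for small $\tau$. The cycle is not neutral, so one of four cases applies.

- The cycle has a reset to $1$ or $m$. It then contains a $\mathsf J$, or an $\mathsf L$ with $\varphi=0$. That step has Lipschitz constant $O(\tau)$.
- The cycle has a reset to $1-\lambda<m$. It then contains a block $\mathsf{PL}$ whose $\mathsf L$ is started by the preferred unit. The follower is the unit that responded in $\mathsf P$, so these two steps together have constant $O(\tau)$.
- The cycle is $AP$. Each unit responds once in two tones, so two steps have constant $O(\tau)$.
- The cycle is $S$ or $I$. One unit is always silent, and its history difference contracts by $e^{-(1-D)/\sigma}$ at each tone. All other differences acquire a factor $O(\tau)$.

This proves the claim. For small $\tau$, the map $\Phi^{2N}$ therefore sends $\mathcal B$ into itself. It has a unique fixed point $\xi_\tau$, at distance $O(\tau)$ from $\xi(z_0)$. The datum $\Phi^N\xi_\tau$ is also a fixed point in $\mathcal B$, so it equals $\xi_\tau$.

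Lemma 8(1) gives the response pattern and the crossing times. Data in $\mathcal B$ converge exponentially. So do the corresponding solutions, because the proof of Lemma 8 shows that their switching times are Lipschitz functions of the data. Lemma 8(3) extends stability to perturbations that are not clean.

For part 2, let $z$ have an orbit of regular states. By Theorem 4, $\xi(F^nz)$ lies within $r/2$ of $\xi(z_0)$ for some $n$ and one of the cycles. Apply Lemma 8(1) $n$ times. It gives a neighbourhood of $z$ whose resting data are sent into $\mathcal B$ by $\Phi^n$ for all small $\tau$.

Let $\mathcal U$ be the union of these neighbourhoods. It has full measure by Lemma 7, and finitely many of them cover $\mathcal U_0$. ∎

### 6.3 Non-periodic responses

Within any bounded set of ages, the exceptions to Theorem 9(2) have measure tending to zero with $\tau$. They need not disappear. A unit recruited just before a tone ends raises its synaptic variable only partly, and the singular rules omit this event.

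**Theorem 10.** *For each $N\ge2$ there is a non-empty open set of parameters satisfying* (U) *with the following two properties.*

1. *Every orbit of $F$ lands on the same cycle.*
2. *For all small $\tau>0$ and every sequence $n_1,n_2,\ldots\in\{1,\dots,N\}$, there is a solution of* (1) *from a resting datum in which B responds exactly in the stimulus periods numbered $n_1,\ n_1+n_2,\ n_1+n_2+n_3,\dots$*

*Proof. Parameters.* Put $s_*=(d-\theta)/b$ and require

$$
a<\theta<d,\qquad 0<\rho_{a+c}<1-w,\qquad\rho_c>1,\qquad\rho_{a+d}>2,\qquad s_*e^{(2N+2)/\sigma}<\min\{(c-\theta)/b,\ e^{-2/\sigma}\}.
$$

These conditions are open. They hold for $(w,D,\sigma,\theta,a,b,c)=(0.2,0.3,2,0.5,0.3,1,1.1)$ and $d$ slightly above $\theta$. They exclude the letter $\mathsf L$ and the cycles of Lemma 2, so part 1 follows from Theorems 4 and 5.

*One stimulus period.* Set

$$
W=[s_*e^{-1/(2\sigma)},\,s_*e^{1/(2\sigma)}],\qquad V=[\min W,\,s_*e^{2N/\sigma}],\qquad v=s_B(0)e^{-(1+w-D)/\sigma}.
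$$

Call a datum at the onset of an A tone *admissible* if:

- both activities are at most $e^{-(1-w)/\tau}$;
- both histories satisfy $\dot s=-s/\sigma$;
- $s_A(0)\ge(1-\sqrt\tau)e^{-(2-w)/\sigma}$ and $v\le\max V$.

We follow such a datum over $[0,2]$ for small $\tau$. Since $a<\theta$, both activities decay between tones. Throughout the A tone, the input of A exceeds $\theta$ by the bound on $v$. The input of B is below $\theta$ because $\rho_{a+d}>2$.

It follows that $s_A(t)=(1+O(\tau))e^{-(t-w)/\sigma}$ on $[1-D,1]$. Hence, for some $\kappa>0$,

$$
c-bs_A(t-D)\le\theta-\kappa,\qquad a+c-bs_A(t-D)\ge\theta+\kappa\qquad(1\le t\le1+w).
$$

In the B tone, B therefore cannot start before A. While both activities decay, the input of A minus $\theta$ equals

$$
b\big(s_*-ve^{(1+w-t)/\sigma}\big)+au_B(t),
$$

with $u_B$ exponentially small. This expression has positive derivative at each zero, and any rise of $u_B$ only increases it. So A starts at most once, and then rises until $1+w$.

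While A rises, the input of B has derivative at least $\kappa/\tau$ wherever it equals $\theta$. So B also starts at most once. The solution is therefore unique and depends continuously on the datum.

Let $v^+$ be the value of $v$ at time 2. Both activities are below $\theta$ after time $1+w+O(\tau)$, and $s_A(2)\ge s_A(w)e^{-(2-w)/\sigma}$. The new datum is thus admissible if $v^+\le\max V$. We also have three facts.

- (a) If B does not respond, then $v^+=ve^{-2/\sigma}$.
- (b) If $v\ge\max W$, then A does not start in the B tone, so B does not respond.
- (c) If $v=\min W$, then A starts at time 1, since $w<1/2$. B follows within a time $O(\tau)$, so $v^+\ge(1-O(\tau))e^{-(2-D)/\sigma}>\max V$.

*Nested intervals.* Suppose the image of a compact interval under a continuous function contains a compact interval $Y$. Then some compact subinterval has image exactly $Y$ [8].

Start with the interval of admissible resting data $\xi(2,q)$ on which $v$ ranges over $V$. Suppose inductively that a compact subinterval realises the prescribed pattern so far, that its current data are admissible, and that their values $v$ range exactly over $V$. Let $n$ be the next term of the sequence.

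Restrict to a subinterval on which $v$ ranges exactly over $e^{2(n-1)/\sigma}W\subset V$. By (a) and (b), B is silent for $n-1$ periods, after which $v$ ranges over $W$.

By (a)–(c), the next value $v^+$ lies below $V$ at some point and above $V$ at another. Restrict again so that $v^+$ ranges exactly over $V$. On this subinterval B has responded, since otherwise $v^+\le s_*e^{-3/(2\sigma)}<\min V$.

This completes the induction. Any point in the intersection of the nested intervals gives the required solution. ∎

The open set in Theorem 10 contains generic parameters. For these, a sequence that is not eventually periodic gives a solution that cannot converge to a solution from Theorem 9.

## 7 Discussion

Under (U), two ages determine the future of the singular circuit, and one number suffices after a joint response. For generic parameters, all periodic states are found by checking Lemma 2 and iterating $G$ from $1$ and $m$. This extends both the classification and the multistability theorem of [2] from one period to all periods.

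The model also has period-adding states, alongside the period-incrementing cascades of [3]. Our construction takes the delay close to the tone duration and uses strong coupling. We do not claim that those parameter values are physiological.

Several restrictions remain. We have not treated smooth gain functions, the case $w+D\ge1$, or the short delays $D\le w$ that [2] uses to fit perceptual data. For $\tau>0$, Theorem 9 concerns resting data and neighbourhoods of the periodic solutions, and its bound on $\tau$ depends on the parameters. It does not exclude further attractors reached only from other data.

## Supplementary Material: proof of Lemma 8

The positive constants $\kappa$ and $C$ depend only on the parameters and on $z$, and may change from line to line. We take $\varepsilon$ and $\tau$ small. A term is *negligible* if it is $O(e^{-\kappa/\tau})$, together with its Lipschitz constants in time, in the datum and in the switching times. We write $\delta X$ for the absolute difference between the values of $X$ for $\xi$ and $\xi'$.

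For a unit $i$, let $j$ be its partner and $\ell_i\in\{c,d\}$ its drive. Its total input is

$$
g_i=au_j-bs_j(t-D)+\ell_i\chi_{[0,w]},
$$

and its *gain* is $H(g_i)$. We show that each gain is either zero throughout or the indicator of one interval $(\alpha_i,\beta_i)$. Each step of the construction is forced by the equations, which gives existence and uniqueness.

### S.1 Onset times

On $[0,w]$ put $f_i(t)=\ell_i-bs_j(t-D)-\theta$. This function depends only on the datum.

For the datum $\xi(z)$, each of $f_i$ and $a+f_i$ is non-decreasing. By regularity and the assumptions on the levels, each is positive on $[0,w]$, is negative on $[0,w]$, or has a single interior zero. That zero is $t_{\ell_i}$ or $t_{a+\ell_i}$, respectively.

Near such a zero, $s_j(t-D)\in[\kappa,1-\kappa]$. For nearby clean data the function therefore has slope at least $\kappa$ there, and keeps its sign elsewhere.

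While both gains vanish,

$$
g_i-\theta=f_i(t)+au_j(0)e^{-t/\tau}.
$$

For the letter $\mathsf O$ this is negative on $[0,w]$ for both units. Otherwise, label by 1 a unit that starts alone at $\varphi$, and by 2 its partner. Put

$$
E=\tau\Delta\quad\text{if }\varphi=0,\qquad E=\Delta_2+\tau\Delta\quad\text{if }\varphi>0 .
$$

If $\varphi=0$, then $\alpha_1=0$. If $\varphi>0$, then $\alpha_1$ is the simple zero of $g_1-\theta$ near $\varphi$. The exponential term is negligible there, and $g_2<\theta$ until that time. In both cases $\delta\alpha_1\le CE$. Since $u_2(t)\ge u_2(0)e^{-t/\tau}$ always holds, the gain of unit 1 equals 1 on $(\alpha_1,w]$.

A unit whose gain switches on at $\alpha_i$ follows

$$
\hat u_i(t)=1-e^{-(t-\hat\alpha_i)/\tau},\qquad \hat\alpha_i=\alpha_i+\tau\log\big(1-u_i(0)e^{-\alpha_i/\tau}\big).
$$

It crosses $\theta$ at $\alpha_i^+=\hat\alpha_i-\tau\log(1-\theta)$. Thus $\delta\hat\alpha_i=\delta\alpha_i^+\le C(\delta\alpha_i+\tau\Delta)$.

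While $u_i>\theta$,

$$
s_i(t)=s_\infty-\big(s_\infty-s_i(0)e^{-\alpha_i^+/\sigma}\big)e^{-\nu(t-\alpha_i^+)},\qquad \nu=\frac1\tau+\frac1\sigma,\qquad s_\infty=\frac{\sigma}{\sigma+\tau}. \tag{6}
$$

In particular,

$$
\delta s_i(t)\le C(\Delta+\delta\alpha_i/\tau)\qquad(-D\le t\le w). \tag{7}
$$

On $[\alpha_1,w]$ we have $g_2-\theta=a+f_2(t)-ae^{-(t-\hat\alpha_1)/\tau}$. Regularity leaves four cases.

**(i) $t_{\ell_2}<0$.** Then $\alpha_2=0$.

**(ii) $t_{a+\ell_2}>w$.** The gain of unit 2 vanishes on $[0,w]$.

**(iii) $\varphi<t_{a+\ell_2}<w$.** There is a single zero $\alpha_2$, near $t_{a+\ell_2}$. The exponential term is negligible there, so $\delta\alpha_2\le C\Delta$.

**(iv) $t_{a+\ell_2}<\varphi<t_{\ell_2}$.** Here $a+f_2\ge\kappa$ on $[\alpha_1,w]$, and $f_2(\alpha_1)\le-\kappa$. So $g_2-\theta$ is negative at $\alpha_1$ and positive after $\alpha_1+C\tau$. Near each zero its slope is at least $\kappa/\tau-b/\sigma>0$. It therefore has a single zero, which satisfies

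$$
\alpha_2=\hat\alpha_1+\tau\log\frac{a}{a+f_2(\alpha_2)} .
$$

Hence $\delta\alpha_2\le\delta\hat\alpha_1+C\tau(\Delta+\delta\alpha_2)$, and so $\delta\alpha_2\le CE$.

In every case, each responding unit has $\alpha_i^+\le w-\kappa$.

### S.2 Offset times

If $au_1<\theta$ and $au_2<\theta$ at some time after $w$, both gains vanish from then until time 1. This settles the letter $\mathsf O$. For the other letters, it suffices to follow the gains until both activities are exponentially small.

On $[w,w+D]$ define

$$
\Psi_j(t)=t+\tau\log\big(\theta+bs_i(t-D)\big),\qquad \Omega_i(t)=t+\tau\log\big(a\hat u_i(t)\big).
$$

We use $\Omega_i$ only when $a>\theta$. It is increasing, and it equals $t+\tau\log a$ up to a negligible term. Since $\dot s_i\ge-1/\sigma$, we have $\dot\Psi_j\ge1/2$.

Suppose the gain of unit $i$ switches off at $\beta_i$ and stays off. Then $u_i(t)=\hat u_i(\beta_i)e^{-(t-\beta_i)/\tau}$, and so

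$$
\operatorname{sign}(g_j(t)-\theta)=\operatorname{sign}\big(\Omega_i(\beta_i)-\Psi_j(t)\big)\qquad(t>\beta_i). \tag{8}
$$

**Letters $\mathsf P$ and $\mathsf Q$.** On $(w,w+\kappa]$ we have $g_2\le a+\ell_2-bs_1(t-D)<\theta$. Hence $u_2\le\varepsilon$ and $g_1<\theta$ there, so $\beta_1=w$.

**Letter $\mathsf J$.** For some unit $i$ we have $a-bs_j(t-D)<\theta$ on $[w,w+\kappa]$, so $\beta_i=w$. If the same holds for its partner, then $\beta_j=w$.

Otherwise regularity gives $a-bs_i(t-D)\ge\theta+\kappa$ on that interval. By (8), $\beta_j$ is the unique solution of $\Psi_j(\beta_j)=\Omega_i(w)$. Thus $\beta_j=w+O(\tau)$. Only the datum enters $\Psi_j$ near $w$, so $\delta\beta_j\le C\tau\Delta$.

**Letter $\mathsf L$.** Here $\theta<a<\theta+b$. On $[w,w+D]$ consider

$$
\hat g_i(t)=a\hat u_j(t)-bs_j(t-D).
$$

This function exceeds $\theta+\kappa$ up to time $D+\alpha_j^+$. By (6) it then falls below $\theta-\kappa$ within a time $O(\tau)$, and it has negative slope wherever it equals $\theta$. It therefore crosses $\theta$ exactly once, at

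$$
\gamma_i=D+\alpha_j^++\frac1\nu\log\frac{bs_\infty-bs_j(\alpha_j^+)}{bs_\infty+\theta-a\hat u_j(\gamma_i)} .
$$

The numerator and denominator lie in $[\kappa,C]$, and $1-\hat u_j(\gamma_i)$ is negligible. Hence

$$
\gamma_i=D+\alpha_j+O(\tau),\qquad \delta\gamma_i\le C(\delta\alpha_j+\tau\Delta). \tag{9}
$$

Define $\zeta_j=\gamma_i+O(\tau)$ by $\Psi_j(\zeta_j)=\Omega_i(\gamma_i)$. Since $\Psi_j(\gamma_j)=\Omega_i(\gamma_j)$, the differences $\zeta_j-\gamma_j$ and $\gamma_i-\gamma_j$ have the same sign.

Suppose $\gamma_i\le\gamma_j$. Both gains stay on until $\gamma_i$. Since $g_i\le\hat g_i$, the gain of unit $i$ vanishes on $(\gamma_i,w+D]$. The inequality $\hat g_j(\gamma_i)\ge\theta$ gives $\zeta_j\ge\gamma_i$. By (8), the gain of unit $j$ switches off at $\zeta_j$. In either order of $\gamma_1$ and $\gamma_2$ we obtain

$$
\beta_j=\min\{\gamma_j,\zeta_j\},\qquad j=1,2 .
$$

In cases (i) and (iv), both $\delta\alpha_1$ and $\delta\alpha_2$ are at most $CE$. By (7) and (9), $\delta\Psi_j\le CE$ and $\delta\gamma_j\le CE$ for both units. Hence $\delta\zeta_j\le CE$ and $\delta\beta_j\le CE$.

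In case (iii), both solutions have $\gamma_2<\gamma_1-\kappa$. So $\beta_2=\gamma_2$ and $\beta_1=\zeta_1$, and (9) gives $\delta\beta_2\le CE$. Also $\zeta_1-D<\alpha_2-\kappa$, and at such times $\delta s_2\le\Delta$. Thus $\delta\Psi_1\le C\tau\Delta$ near $\zeta_1$, and $\delta\beta_1\le CE$.

In all cases $\beta_j=\alpha_1+D+O(\tau)\le w+D-\kappa$. Both activities are therefore exponentially small at time $w+D$.

### S.3 The new datum

A silent unit has $u_i(1)=u_i(0)e^{-1/\tau}$ and $s_i(t)=s_i(0)e^{-t/\sigma}$. Its new history is clean and satisfies the stated bound.

A responding unit falls through $\theta$ at $\beta_i^+=\beta_i+\tau\log(\hat u_i(\beta_i)/\theta)$, and $u_i(1)$ is negligible. Since $1-D>w\ge\alpha_i^++\kappa$, formula (6) gives

$$
s_i(t)=s_\infty\min\{1,e^{-(t-\beta_i^+)/\sigma}\}+\text{a negligible term}\qquad(1-D\le t\le1).
$$

Before $\beta_i^+$ this history exceeds $1-\sqrt\tau$ and has negligible slope. After $\beta_i^+$ it obeys $\dot s=-s/\sigma$. It is therefore clean, and $\delta s_i\le C(\delta\beta_i+\tau\Delta)$. Together with Section S.2, this proves part 2.

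For $\xi=\xi(z)$, the formulas above place all crossing times within $O(\tau)$ of their singular values, and place $\Phi\xi$ within $O(\tau)$ of $\xi(Fz)$. Comparing a general $\xi$ with $\xi'=\xi(z)$ proves part 1.

For part 3, fix $\tau$ and apply the continuity principle. A nearby solution has the same gains as the solution from $\xi$, except in arbitrarily small neighbourhoods of the times $\alpha_i$ and $\beta_i$. In particular, $u_i$ is strictly monotone near $\alpha_i^+$ and $\beta_i^+$, and stays away from $\theta$ elsewhere.

Each responding unit thus exceeds $\theta$ on a single interval close to $(\alpha_i^+,\beta_i^+)$, and silent units remain silent. Formula (6) applies again and shows that the new datum is clean. ∎
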